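# Loss factors of multi-fidelity ensemble estimators: Sharp bounds for arbitrary sample allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the weights of a multi-fidelity estimator from $K$ Gaussian batches multiplies its variance by a loss factor $\Lambda$. Pham and Gorodetsky studied this factor for two approximate control variate schemes, assuming that the sample ratios are either very large or all equal. We treat every linear unbiased scheme, every sample allocation and every positive definite covariance matrix. Let $q$ be the largest number of models run on a common input. (1) For $K>6q+14$ we prove that $D/(K+3q+8)\le\Lambda-1\le D/(K-6q-14)$, where $D\le q+1$ is an explicit effective number of weights. (2) For $q\ge2$ and $K\ge7q+15$ we determine, to within one batch, the best worst-case loss factor that any weight rule can achieve. Neither the total number of models nor the conditioning of their covariance enters the constants. We also correct the earlier equal-ratio formula and show that it fails for unequal ratios, even as an upper bound.

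**Keywords.** multi-fidelity, approximate control variates, multilevel best linear unbiased estimators, pilot samples, Wishart matrices

## 1 Introduction

This paper determines how much variance is added when the weights of a multi-fidelity estimator are computed from an estimated covariance matrix. The estimators covered include approximate control variates (ACV) [2, 3], weighted multilevel Monte Carlo, and multilevel best linear unbiased estimators (MLBLUE) [4]. We study the *loss factor*, the variance with estimated weights divided by the variance with optimal weights.

For $M$ control variates with known means and $K$ Gaussian batches, the loss factor is $1+M/(K-M-2)$ [5]. Estimated control means were studied in [6]. Pham and Gorodetsky [1, Theorem 4] stated a formula of the classical shape for their ensemble ACV estimator in two cases: ACV-IS with sample ratios tending to infinity, and ACV-MF with equal ratios. In both cases the weights reduce to ordinary regression coefficients. For other allocations, the weights depend on overlapping, dependent blocks of a Wishart matrix, and the classical distribution theory no longer applies.

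Later work has addressed several parts of the pilot sampling problem. The division of a budget between pilot and production samples is studied in [7, 8]. Exact variance expressions for two models appear in [9, 10], and finite-sample perturbation bounds for general groups of models appear in [11]. Stanley et al. [12] find numerically that general ACV and MLBLUE estimators can report a variance that is an order of magnitude too small. Most of these works also let the pilot choose the allocation, which we hold fixed.

Three classical tools apply to an arbitrary fixed allocation. A scheme with $d$ free weights can be treated as having $d$ controls with known means. This gives the factor $1+d/(K-d-2)$ for a different estimator, but $d$ can be exponential in $M$. The Kantorovich bounds for generalized least squares [13] involve the extreme eigenvalues of the estimated covariance, so they deteriorate as models are added. Finally, delta-method approximations such as [14] give the leading term for a fixed problem, without a uniform remainder.

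Our main results are

1. Theorem 1: upper and lower bounds on the loss factor of every scheme at every covariance matrix, which differ only by a shift of $K$ by $O(q)$.
2. Theorem 3: an explicit lower bound on the worst-case loss of every weight rule, which the usual plug-in rule matches with one more batch.

Two further contributions are

1. Corollary 3.1: the number of batches needed for variance reduction, up to an additive $O(q)$.
2. Proposition 4: the correct equal-ratio formula, and a counterexample to its extension.

The proofs use Gaussian integration by parts, as in the Stein–Haff identity [15]. The main step is a pair of inequalities that hold block by block, however the blocks depend on each other. The lower bound in Theorem 3 builds on the inefficiency of weighting many groups by estimated variances [16, 17].

Section 2 defines the estimators, Section 3 states the general results, and Section 4 applies them to the estimators of [1]. Section 5 concludes. Proofs are in the appendices.

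## 2 Background

Let $Y=(Y_0,\dots,Y_M)^T$ be the vector of model outputs at a random input. Its covariance $\Sigma$ is positive definite, and $\sigma_0^2=\Sigma_{00}$. The target is $\mathbb EY_0$.

### 2.1 Linear multi-fidelity estimators

A *scheme* consists of $N$ independent inputs $Z^{(1)},\dots,Z^{(N)}$, a set $S_s$ of models to be run at input $s$, and a nonempty affine space $\mathcal B$ of weights $\beta=(\beta_1,\dots,\beta_N)$. Each $\beta_s\in\mathbb R^{M+1}$ is supported on $S_s$, and $\sum_s\beta_s=e_0$. The corresponding unbiased estimator and its variance are

$$
Q(\beta)=\sum_s\beta_s^TY(Z^{(s)}),\qquad v(\beta;\Sigma)=\sum_s\beta_s^T\Sigma\beta_s .
$$

Let $\beta^*$ minimize $v(\cdot\,;\Sigma)$ over $\mathcal B$, with minimum $v^*$. We call $q=\max_s|S_s|$ the *width* of the scheme and put $d=\dim\mathcal B$.

| Scheme | Width $q$ | Free weights $d$ |
|---|---|---|
| ACV-IS, ACV-MF | $M+1$ | $M$ |
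| Weighted multilevel Monte Carlo | $2$ | $M$ |
| MLBLUE | largest group size | sum of group sizes minus $(M+1)$ |

Writing $Q_n$ for an average over $n$ inputs, the two ACV schemes have the form

$$
Q_n(Y_0)+\sum_{i=1}^M\alpha_i\big(Q_n(Y_i)-Q_{nr_i}(Y_i)\big),\qquad r_i>1 .
$$

All the averages share the same $n$ inputs. The additional inputs are disjoint for ACV-IS and nested for ACV-MF.

For any scheme, let $n$ be the number of inputs at which $Y_0$ is run, and define

$$
1-R^2=\frac{nv^*}{\sigma_0^2},\qquad a=1-\frac nN .
$$

### 2.2 Ensemble estimators

We take $K$ independent, identically distributed batches. Batch $k$ supplies a copy $Q^{(k)}(\cdot)$ of the estimator and a pilot vector $X_k$ with covariance $\Sigma$. As in [1], **we assume throughout that $X_k$ and $Q^{(k)}(\beta)$, $\beta\in\mathcal B$, are jointly Gaussian.** In [1], $X_k$ is $\sqrt n$ times the vector of batch means over the shared inputs. A separate pilot is also allowed.

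A *rule* is a measurable map from the centered vectors $(X_k-\bar X)_{k\le K}$ to a weight $\tilde\beta\in\mathcal B$. Its ensemble estimator and loss factor are

$$
\bar Q(\tilde\beta)=\frac1K\sum_kQ^{(k)}(\tilde\beta),\qquad 
\Lambda=\frac{\mathbb E\,v(\tilde\beta;\Sigma)}{v^*}.
$$

Gaussian sample means are independent of the centered observations, so $\bar Q(\cdot)$ is independent of $\tilde\beta$. Hence, whenever $\Lambda<\infty$, the estimator is unbiased and

$$
\frac{\operatorname{Var}\bar Q(\tilde\beta)}{\operatorname{Var}Q_{nK}(Y_0)}=(1-R^2)\Lambda. \tag{1}
$$

The *plug-in rule* $\hat\beta$ minimizes $v(\cdot\,;\hat\Sigma)$, where $\hat\Sigma$ is the unbiased sample covariance of the $X_k$. For ACV-IS and ACV-MF this is the weight of [1, Proposition 2]. Only the principal blocks $\hat\Sigma_{S_sS_s}$ need to be invertible, so $K$ may be much smaller than $M$.

## 3 Ensemble estimators for arbitrary schemes

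We first define the quantity that governs the loss. Let $\gamma^1,\dots,\gamma^d$ be a basis of $\mathcal B-\beta^*$ that is orthonormal for the inner product $\sum_s\gamma_s^T\Sigma\gamma'_s$. Let $A_i$ be the symmetric part of $\sum_s\beta_s^*(\gamma_s^i)^T$. The *effective number of weights* is

$$
D=\frac2{v^*}\sum_{i=1}^d\operatorname{tr}(A_i\Sigma A_i\Sigma).
$$

It does not depend on the basis or on $K$.

**Theorem 1.** *Let $K\ge q+5$ and $h=K-q-3$. For every scheme of width $q$ and every $\Sigma$, the plug-in ensemble estimator is unbiased and has the following properties.*

*a. Its loss factor satisfies*

$$
\frac{K-1}{(K+q+2)^2}\,D\ \le\ \Lambda-1\ \le\ \frac{h+5q+11+q(q+2)/h}{h^2-2}\,D. \tag{2}
$$

*In particular,*

$$
\frac{D}{K+3q+8}\ \le\ \Lambda-1\ \le\ \frac{D}{K-6q-14}, \tag{3}
$$

*where the last inequality requires $K>6q+14$.*

*b. Its true and reported variances satisfy*

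$$
\mathbb E\,v(\hat\beta;\Sigma)\le\frac{(K-1)(K-3)}{h^2-2}\,\mathbb E\,v(\hat\beta;\hat\Sigma)\le\frac{(K-1)(K-3)}{h^2-2}\,v^* .
$$

*Proof.* See Appendix D.

For a fixed allocation, part b limits the overconfidence observed in [12]. Multiplying the reported variance by a known constant makes it conservative in expectation.

The next proposition bounds $D$ without reference to the conditioning of $\Sigma$.

**Proposition 2.** *For every scheme,*

$$
D\le\min\Big\{q+1,\ d\,\frac{a-R^2}{1-R^2}\Big\}.
$$

*Proof.* See Appendix C.

One might hope to obtain a better guarantee by shrinking or otherwise adjusting $\hat\Sigma$. The second theorem shows that, in the worst case, this can save at most one batch. Define

$$
\kappa(K,q)=\frac{(K-2)(K-q-2)}{(K-q-1)(K-q-4)}\quad\text{for }K\ge q+5,
$$

and $\kappa(K,q)=\infty$ otherwise.

**Theorem 3.**

*a. If $K\ge7q+15$, the plug-in rule satisfies $\Lambda\le\kappa(K-1,q)$ for every scheme of width $q$ and every $\Sigma$.*

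*b. Let $q\ge2$, let $K$ be arbitrary, and let $\Lambda_0<\kappa(K,q)$. There is an MLBLUE scheme of width $q$ on which every rule has $\Lambda>\Lambda_0$ for some $\Sigma$.*

*Proof.* See Appendices E and F.

For example, $\kappa(66,2)<1.05<\kappa(65,2)$. Thus 67 batches keep every scheme of width two within 5% of its optimal variance, whatever the number of models, and no rule guarantees this with 65. Theorems 1b and 3b also show that, for $q\ge2$, a finite guarantee over all schemes of width $q$ exists exactly when $K\ge q+5$.

**Corollary 3.1.** *Suppose $R^2>0$ and $K\ge q+5$, and put $B=D(1-R^2)/R^2$. For the plug-in rule, the ratio (1) is less than one if*

$$
K>\min\Big\{B+6q+14,\ \max\Big(7q+14,\ \frac{q+1}{R^2}+4\Big)\Big\}.
$$

*It is at least one if $K\le B-3q-8$.*

*Proof.* The ratio is less than one exactly when $\Lambda-1<R^2/(1-R^2)$. Apply (3), and apply Theorem 3a with $\kappa(K-1,q)\le1+(q+1)/(K-q-5)$. ∎

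## 4 The ACV-IS and ACV-MF estimators

For these schemes $q=M+1$ and $d=M$. Theorem 1 and Proposition 2 give, for **all** sample ratios and $K>6M+20$,

$$
\frac{\operatorname{Var}\bar Q(\hat\beta)}{\operatorname{Var}Q_{nK}(Y_0)}\le1-R^2+\frac{(a-R^2)M}{K-6M-20}. \tag{4}
$$

The following proposition shows that the numerator in (4) is optimal, and that the denominator cannot in general be replaced by the classical $K-M-2$.

**Proposition 4.** *Consider ACV-MF with the plug-in rule.*

*a. If all $r_i=r$ and $K>M+2$, then $a=(r-1)/r$ and*

$$
\frac{\operatorname{Var}\bar Q(\hat\beta)}{\operatorname{Var}Q_{nK}(Y_0)}=1-R^2+\frac{(a-R^2)M}{K-M-2}.
$$

*b. If $M\ge2$ and $K\ge M+6$, the supremum of $\Lambda$ over $\Sigma$ and over allocations with two distinct ratios is at least*

$$
\frac{(K-3)^2}{4(K-M-1)(K-M)} .
$$

*Proof.* See Appendix G.

Theorem 4b of [1] has $a(1-R^2)$ in place of $a-R^2$. It is therefore a valid upper bound for equal ratios, but not an equality when $R^2>0$. The discrepancy arises in [1, Appendix E], where the centered low-fidelity batch means are treated as fixed after conditioning only on the differences $Q_n(Y_i)-Q_{nr_i}(Y_i)$.

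For $M=100$ and $K=110$, part b gives a loss factor above 31, while the classical factor is 13.5. Part b also shows that the bound on $\Lambda$ in Theorem 1b is sharp up to an absolute constant, and that Theorem 3a needs some condition of the form $K\ge cq$ with $c>1$.

## 5 Conclusions

The loss from estimating multi-fidelity weights is $D/(K+O(q))$, uniformly over schemes and covariance matrices. Its worst case is governed by the number of models that share an input. For $K\ge7q+15$, the plug-in rule is optimal in the worst case to within one batch.

These results assume Gaussian batches and a fixed allocation. They leave open the additional loss from choosing the allocation with the same pilot, and the best rule when $K$ is close to $q$.

## Appendix A. Reduction to a block Wishart problem

Throughout the appendices, $\nu=K-1$ and $h=\nu-q-2$. Write $\nu\hat\Sigma=\Sigma^{1/2}G^TG\Sigma^{1/2}$, where $G$ is a $\nu\times(M+1)$ matrix of independent standard normal variables.

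Enlarge each $S_s$ to exactly $q$ elements, keeping the added weights equal to zero. Let the columns of $O_s$ be an orthonormal basis of $\Sigma^{1/2}\mathbb R^{S_s}$. Define $b_s\in\mathbb R^q$ by $O_sb_s=\Sigma^{1/2}\beta_s/\sqrt{v^*}$, and put

$$
G_s=GO_s,\qquad W_s=G_s^TG_s,\qquad W=\operatorname{diag}(W_1,\dots,W_N),\qquad V=W^{-1}.
$$

Then $v(\beta;\Sigma)=v^*|b|^2$ and $\nu\,v(\beta;\hat\Sigma)=v^*\langle b,Wb\rangle$. Each $W_s$ is a standard Wishart matrix, so

$$
\mathbb EW=\nu I,\qquad \mathbb E(W-\nu I)^2=\nu(q+1)I,\qquad \mathbb EV=\frac{I}{h+1}.
$$

The space $\mathcal B$ becomes $b^*+L$, where $L$ is a linear subspace, $b^*\perp L$ and $|b^*|=1$. Let $P$ be the orthogonal projection onto $L$. The plug-in weight $\hat b$ is characterized by $PW\hat b=0$. With $\ell=\hat b-b^*\in L$ and $\xi=PWb^*=P(W-\nu I)b^*$, we have

$$
PW\ell=-\xi,\qquad \Lambda=\mathbb E|\hat b|^2=1+\mathbb E|\ell|^2. \tag{A.1}
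$$

## Appendix B. Gaussian identities and inequalities

Assume $\nu\ge q+4$. Let $\Xi$ be an independent copy of $G$, and let $\Xi_s=\Xi O_s$. A dot denotes the derivative of a function of $G$ in the direction $\Xi$. For example, $\dot W_s=G_s^T\Xi_s+\Xi_s^TG_s$. Gaussian integration by parts gives

$$
\mathbb E\langle G_s,\Phi\rangle=\mathbb E\langle\Xi_s,\dot\Phi\rangle,\qquad 
\mathbb E\langle\dot f,\dot g\rangle=\mathbb E\langle f,\mathcal Ng\rangle . \tag{B.1}
$$

Here $g$ is a polynomial, and $\mathcal N$ multiplies its Hermite component of degree $k$ by $k$.

**Integrability.** Call a function $b(G)$ *regular* if it is a polynomial, or $\hat b$, or $\ell$. When $\nu\ge7(q+2)$, we also allow $\hat b-Vc$ for a constant vector $c$. These functions are smooth outside the set where some $G_s$ is rank deficient. That set has codimension $\nu-q+1\ge5$, so almost every coordinate line avoids it.

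Put $\chi=1+\|V\|^{1/2}$, and let $O(\cdot)$ in this paragraph hide polynomial factors in $|G|$ and $|\Xi|$. The diagonal entries of $V$ are reciprocals of chi-squared variables with $\nu-q+1$ degrees of freedom. Thus $O(\chi^k)$ is integrable for $k\le\nu-q$. Optimality and differentiation of $PW\hat b=0$ give

$$
|W^{1/2}\hat b|\le|W^{1/2}b^*|=O(1),\qquad 
|W^{1/2}\dot{\hat b}|\le|V^{1/2}\dot W\hat b|=O(\chi).
$$

Consequently all integrands below are $O(\chi^4)$ for polynomials, $\hat b$ and $\ell$. For $\hat b-Vc$ they are $O(\chi^{10})$, and in that case $\nu-q\ge20$. This justifies every use of (B.1).

For regular $b$, put $\lambda=Wb$ and define

$$
\rho=\mathbb E|b|^2,\qquad \phi=\mathbb E\langle b,\lambda\rangle,\qquad 
\mathcal E=\mathbb E\langle\dot b,\dot\lambda\rangle,\qquad \psi=\mathbb E\langle\dot\lambda,V\dot\lambda\rangle,
$$

$$
\tau=\mathbb E\sum_s(b_s^TW_sb_s)\operatorname{tr}V_s .
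$$

**Proposition 5.** *For regular $b$,*

$$
(h^2-2)\rho+(h-1)\psi\le h\mathcal E+(\nu-2)\phi .
$$

*Proof.* Apply (B.1) to $\Phi=G_sb_sb_s^T$ and sum over $s$. This gives the first of the identities

$$
\mathbb E\langle\dot b,\dot Wb\rangle=\phi-\nu\rho,\qquad 
\mathbb E\langle\dot b,W\dot b\rangle=\mathcal E-\phi+\nu\rho. \tag{B.2}
$$

The second follows from $\dot\lambda=\dot Wb+W\dot b$.

For fixed matrices $A$ of suitable sizes, $\mathbb E\,\Xi_sA\Xi_s=A^T$, while $\mathbb E\,\Xi_sA\Xi_s^T$ and $\mathbb E\,\Xi_s^TA\Xi_s$ equal $(\operatorname{tr}A)I$. Hence $\mathbb E_\Xi\dot W_sV_s\dot W_s=(q+2)I+W_s\operatorname{tr}V_s$, and

$$
U:=\mathbb E\langle\dot Wb,V\dot Wb\rangle=(q+2)\rho+\tau. \tag{B.3}
$$

Expanding $\psi$ and using (B.2) and (B.3), we obtain

$$
\psi+h\rho=\mathcal E+\phi+\tau. \tag{B.4}
$$

To bound $\tau$, put $p_s=b_s^TW_sb_s$, $H_s=G_sV_s$ and $\zeta_s=\langle\Xi_s,H_s\rangle$. The same Gaussian moments, with $\dot V_s=-V_s\dot W_sV_s$, give

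$$
\mathbb E_\Xi\langle\Xi_s,\dot H_s\rangle=(h+1)\operatorname{tr}V_s,\qquad 
\mathbb E_\Xi\zeta_s^2=\operatorname{tr}V_s,\qquad \mathbb E_\Xi\zeta_s\dot W_s=2I .
$$

Also $\langle G_s,H_s\rangle=q$ and $\dot p_s=2b_s^T\dot\lambda_s-b_s^T\dot W_sb_s$. Applying (B.1) to $\Phi=p_sH_s$ therefore yields

$$
q\phi=(h+1)\tau-2\rho+2\,\mathbb E\sum_s\zeta_sb_s^T\dot\lambda_s .
$$

Since $2|\zeta_sb_s^T\dot\lambda_s|\le\zeta_s^2p_s+\dot\lambda_s^TV_s\dot\lambda_s$, the last term is at least $-\tau-\psi$. Thus

$$
h\tau\le q\phi+2\rho+\psi. \tag{B.5}
$$

Multiply (B.4) by $h$, insert (B.5), and use $h+q=\nu-2$. ∎

The next result is a Poincaré inequality for $\lambda$ with the random matrix weight $V$.

**Proposition 6.** *Let $\nu\ge7(q+2)$. If $b$ is regular, $b(-G)=b(G)$ and $\mathbb E\lambda=0$, then $\psi\ge\frac76\phi$.*

*Proof.* Let $u$ be an even vector-valued polynomial with mean zero, and let $g=\mathcal N^{-1}u$ have mean zero. All Hermite components of $u$ have degree at least two, so $\mathbb E|g|^2\le\frac14\mathbb E|u|^2$. By (B.1), $\mathcal E(g)=\mathbb E\langle u,Wg\rangle$. Hence (B.2), applied to $g$, gives

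$$
\mathbb E\langle\dot g,W\dot g\rangle=\mathbb E\langle u-g,Wg\rangle+\nu\,\mathbb E|g|^2\le\tfrac14\mathbb E\langle u,(W+\nu I)u\rangle .
$$

Since $\mathbb E\langle\lambda,u\rangle=\mathbb E\langle\dot\lambda,\dot g\rangle$, Cauchy–Schwarz gives

$$
4\big(\mathbb E\langle\lambda,u\rangle\big)^2\le\psi\,\mathbb E\langle u,(W+\nu I)u\rangle .
$$

Polynomials are dense in Gaussian $L^4$, so we may let $u\to b-\mathbb Eb$. Using $\mathbb E\lambda=0$ and $\mathbb EW=\nu I$, we get

$$
4\phi^2\le\psi(\phi+\nu\rho). \tag{B.6}
$$

Next substitute $\dot b=V\dot\lambda-V\dot Wb$ into the first identity of (B.2):

$$
\nu\rho=\phi+U-\mathbb E\langle\dot\lambda,V\dot Wb\rangle\le\phi+\tfrac32U+\tfrac12\psi. \tag{B.7}
$$

Suppose that $\psi<\frac76\phi$. We have $h\ge6(q+2)\ge18$ and $\nu\ge21$. By (B.5), $\tau\le\phi/6+\rho/9$. Then (B.3) and (B.7) give

$$
\nu\rho\le\tfrac{11}6\phi+\big(\tfrac3{14}\nu+\tfrac16\big)\rho\le\tfrac{11}6\phi+\tfrac29\nu\rho .
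$$

Thus $\nu\rho\le\frac{33}{14}\phi$, and (B.6) gives $4\phi^2\le\frac{47}{12}\phi^2$. This is impossible because $\phi>0$. ∎

**Proposition 7.** *The vector $\xi$ satisfies $\mathcal N\xi=2\xi$ and*

$$
\mathbb E\langle\xi,W\xi\rangle\le(\nu+q+3)\,\mathbb E|\xi|^2,\qquad 
\mathbb E\langle\xi,V\xi\rangle\le\frac{\nu+1}{\nu(h+1)}\,\mathbb E|\xi|^2 .
$$

*Proof.* Each coordinate of $\xi$ has the form $x(C)=\operatorname{tr}[C(G^TG-\nu I)]$ with $C$ symmetric. This proves $\mathcal N\xi=2\xi$. It suffices to prove the inequalities in one block $s$. Rotate the columns of $G$ so that $G_s$ consists of the first $q$ columns, and partition matrices accordingly.

For small $C$, we have $\mathbb Ee^{x(C)}=1+\nu\operatorname{tr}C^2+O(|C|^3)$. Under the probability measure tilted by $e^{x(C)}$, the rows of $G$ are independent Gaussian vectors with covariance $\Gamma=(I-2C)^{-1}$. The tilted means of $W_s$ and $V_s$ are $\nu\Gamma_{11}$ and $(\Gamma_{11})^{-1}/(h+1)$. Up to third-order terms,

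$$
\Gamma_{11}=I+2C_{11}+4(C^2)_{11},\qquad (\Gamma_{11})^{-1}=I-2C_{11}-4C_{12}C_{21}.
$$

Comparing second-order terms gives $\mathbb Ex^2=2\nu\operatorname{tr}C^2$ and

$$
\mathbb E[x^2W_s]=\nu(\mathbb Ex^2)I+8\nu(C^2)_{11},\qquad 
(h+1)\mathbb E[x^2V_s]=(\mathbb Ex^2)I-8C_{12}C_{21}.
$$

Write $\xi_s=(x(C_1),\dots,x(C_q))^T$. For each column index $k$ of $G$, define the $q\times q$ matrix $J_k$ by $(J_k)_{ij}=(C_i)_{jk}$. Polarization gives

$$
\mathbb E\,\xi_s^TW_s\xi_s=\nu\,\mathbb E|\xi_s|^2+4\nu\sum_k\big[(\operatorname{tr}J_k)^2+\operatorname{tr}(J_k^2)\big],
$$

$$
(h+1)\,\mathbb E\,\xi_s^TV_s\xi_s=\mathbb E|\xi_s|^2-4\sum_{k>q}\big[(\operatorname{tr}J_k)^2+\operatorname{tr}(J_k^2)\big].
$$

Put $c=\sum_i\|C_i\|_F^2=\mathbb E|\xi_s|^2/(2\nu)$. We have $|\operatorname{tr}(J_k^2)|\le\|J_k\|_F^2$ and $\sum_k\|J_k\|_F^2\le c$. By symmetry of the $C_i$, also $\sum_{k>q}\|J_k\|_F^2\le c/2$. Finally, for a unit vector $z$,

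$$
\Big(\sum_{i\le q}z^TC_ie_i\Big)^2\le c\sum_{i\le q}\big\|\tfrac12(ze_i^T+e_iz^T)\big\|_F^2\le\tfrac{q+1}2\,c .
$$

Hence $\sum_k(\operatorname{tr}J_k)^2=|\sum_iC_ie_i|^2\le(q+1)c/2$. Substituting these bounds proves both inequalities. ∎

## Appendix C. Proof of Proposition 2

Define an orthonormal basis $f^1,\dots,f^d$ of $L$ by $O_sf^i_s=\Sigma^{1/2}\gamma^i_s$. Then $\langle f^i,\xi\rangle=\operatorname{tr}(C_iG^TG)$, where $C_i=\Sigma^{1/2}A_i\Sigma^{1/2}/\sqrt{v^*}$ is the symmetric part of

$$
\sum_s(O_sb_s^*)(O_sf^i_s)^T. \tag{C.1}
$$

Its trace is $\langle b^*,f^i\rangle=0$. Therefore

$$
\mathbb E|\xi|^2=2\nu\sum_i\operatorname{tr}C_i^2=\nu D. \tag{C.2}
$$

Since $|\xi|\le|(W-\nu I)b^*|$, it follows that $D\le q+1$.

Unbiasedness gives $\sum_sO_sf_s^i=0$. We may therefore subtract from each $O_sb_s^*$ in (C.1) their average, which is $\Sigma^{1/2}e_0/(N\sqrt{v^*})$. The squared norms of the centered vectors sum to

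$$
\vartheta=1-\frac{\sigma_0^2}{Nv^*}=\frac{a-R^2}{1-R^2}.
$$

By Cauchy–Schwarz, $C_i$ has nuclear norm at most $\sqrt\vartheta$. It is traceless, so its positive eigenvalues and its negative eigenvalues each have absolute sum at most $\sqrt\vartheta/2$. Thus $2\operatorname{tr}C_i^2\le\vartheta$, and $D\le d\vartheta$. ∎

## Appendix D. Proof of Theorem 1

**Part a.** If $D=0$, then $\xi=0$ and $\ell=0$, so assume $D>0$. We apply Proposition 5 to $b=\ell$. The vectors $\ell$ and $\dot\ell$ lie in $L$, and $P\lambda=-\xi$ by (A.1). Hence

$$
\rho=\Lambda-1,\qquad \phi=-\mathbb E\langle\ell,\xi\rangle,\qquad 
\mathcal E=-\mathbb E\langle\dot\ell,\dot\xi\rangle=2\phi .
$$

Cauchy–Schwarz gives $\phi^2\le\phi\,\mathbb E\langle\xi,V\xi\rangle$. By Proposition 7 and (C.2),

$$
\phi\le\frac{\nu+1}{h+1}D\le\Big(1+\frac{q+2}h\Big)D .
$$

We also need a lower bound on $\psi$. Apply (B.2) to $\xi$, for which $\mathcal E(\xi)=2\phi(\xi)$. This gives

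$$
\mathbb E\langle\dot\xi,W\dot\xi\rangle=\mathbb E\langle\xi,W\xi\rangle+\nu\,\mathbb E|\xi|^2\le(2\nu+q+3)\nu D .
$$

Since $\dot\xi\in L$, we have $\mathbb E\langle\dot\xi,\dot\lambda\rangle=-\mathbb E|\dot\xi|^2=-2\nu D$. Cauchy–Schwarz now gives $\psi\ge4\nu D/(2\nu+q+3)$, and so

$$
(h-1)\psi\ge(2h-q-5)D .
$$

Proposition 5 becomes

$$
(h^2-2)\rho\le(3h+q)\Big(1+\frac{q+2}h\Big)D-(2h-q-5)D,
$$

which is the upper bound in (2). In particular $\Lambda<\infty$, so the estimator is unbiased.

For the lower bound, apply Cauchy–Schwarz to $\nu D=-\mathbb E\langle\xi,W\ell\rangle$ and to $\phi=-\mathbb E\langle\ell,\xi\rangle$:

$$
(\nu D)^2\le\phi\,(\nu+q+3)\,\nu D,\qquad \phi^2\le\rho\,\nu D .
$$

Together these give $\rho\ge\nu D/(\nu+q+3)^2$.

The lower bound in (3) follows from $\nu\ge q+3$. For the upper bound, put $c=5q+11$. If $h>c$, then

$$
\big(h+c+q(q+2)/h\big)(h-c)\le h^2-c^2+q(q+2)\le h^2-2,
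$$

and $h-c=K-6q-14$.

**Part b.** Take $b=\hat b$. Now $\dot b\in L$ and $\dot\lambda\in L^\perp$, so $\mathcal E=0$. Proposition 5 gives

$$
(h^2-2)\Lambda+(h-1)\psi\le(\nu-2)\phi. \tag{D.1}
$$

Here $\psi\ge0$, and $\phi=\nu\,\mathbb Ev(\hat\beta;\hat\Sigma)/v^*\le\mathbb E\langle b^*,Wb^*\rangle=\nu$. ∎

## Appendix E. Proof of Theorem 3a

We recover the term $\psi$ that was discarded from (D.1). Let $\lambda$, $\phi$ and $\psi$ refer to $\hat b$, and put $\bar\lambda=\mathbb E\lambda$. Both $\lambda$ and $\bar\lambda$ lie in $L^\perp$, so

$$
\phi=\langle b^*,\bar\lambda\rangle=\langle\mathbb E\hat b,\bar\lambda\rangle\le|\bar\lambda| .
$$

The function $b'=V(\lambda-\bar\lambda)=\hat b-V\bar\lambda$ satisfies the hypotheses of Proposition 6, and $\psi(b')=\psi$. Moreover,

$$
\phi(b')=\phi-2\langle\mathbb E\hat b,\bar\lambda\rangle+\frac{|\bar\lambda|^2}{h+1}\ \ge\ \frac{\phi^2}{h+1}-\phi\ \ge\ \phi-(h+1).
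$$

Since $h\ge6(q+2)$, we have $\frac76(h-1)\ge\nu-2$. Proposition 6 therefore gives

$$
(h-1)\psi\ge(\nu-2)\,\phi(b')\ge(\nu-2)(\phi-h-1).
$$

Substituting this into (D.1) cancels $\phi$ and leaves

$$
\Lambda\le\frac{(\nu-2)(h+1)}{h^2-2}\le\frac{(\nu-2)h}{(h+1)(h-2)}=\kappa(K-1,q).
$$

The second inequality is $h^3-3h-2\le h^3-2h$. ∎

## Appendix F. Proof of Theorem 3b

We bound the worst-case loss below by a ratio of Bayes risks. A rule may discard batches, so it suffices to treat $K\ge q+4$. The centered pilot is equivalent to $\nu$ independent $N(0,\Sigma)$ vectors.

**The scheme.** The models are $Y'=(Y_0,\dots,Y_{q-2})^T$ and $U_1,\dots,U_J$. At input $j\le J$, run $Y'$ and $U_j$. In addition, run each low-fidelity model alone at $m$ further inputs. Use the MLBLUE weight space. For a covariance matrix $\Gamma$, let $\Gamma_j$ be the block belonging to $(Y',U_j)$. As $m\to\infty$, the optimal variance $v_m^*(\Gamma)$ decreases to

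$$
v_\infty^*(\Gamma)=\min\Big\{\sum_j\beta_j^T\Gamma_j\beta_j:\sum_j\beta_{j0}=1\Big\}=\Big(\sum_j(\Gamma_j^{-1})_{00}\Big)^{-1}.
$$

**The prior.** Let $Y'$ and $\eta_1,\dots,\eta_J$ be independent and standard normal, and set $U_j=\theta_j^TY'+\sqrt{\omega_j}\,\eta_j$. Choose all parameters independently, with $\theta_j\sim N(0,t^2I)$ and $\omega_j$ uniform on $[1,T]$. Then

$$
(\Sigma_j^{-1})_{00}=1+\theta_{j0}^2/\omega_j .
$$

The posterior mean $\bar\Sigma$ satisfies the same formula with

$$
\bar\theta_j=\mathbb E[\theta_j\mid\text{pilot}],\qquad 
\bar\omega_j=\mathbb E[\omega_j\mid\text{pilot}]+\operatorname{tr}\operatorname{Cov}(\theta_j\mid\text{pilot}).
$$

Every rule satisfies $\mathbb Ev(\tilde\beta;\Sigma)=\mathbb Ev(\tilde\beta;\bar\Sigma)\ge\mathbb Ev^*_\infty(\bar\Sigma)$. Hence

$$
\sup_\Sigma\Lambda\ge\frac{\mathbb Ev_\infty^*(\bar\Sigma)}{\mathbb Ev_m^*(\Sigma)}. \tag{F.1}
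$$

We let $m$, $J$, $t$ and $T$ tend to infinity, in that order.

**The limits in $m$ and $J$.** The first limit follows from $v_m^*(\Sigma)\le1$. Let $\mathbf Y$ be the $\nu\times(q-1)$ pilot matrix of $Y'$. Given $\mathbf Y$, the pairs $(\bar\theta_j,\bar\omega_j)$ are independent and identically distributed. Both $Jv^*_\infty(\Sigma)$ and $Jv^*_\infty(\bar\Sigma)$ are at most one. By the law of large numbers and bounded convergence, the right side of (F.1) tends to

$$
\mathbb E\,\frac{1+t^2\,\mathbb E\omega^{-1}}{1+\mathbb E[\bar\theta_0^2/\bar\omega\mid\mathbf Y]}, \tag{F.2}
$$

where the index $j$ has been dropped.

**The limit in $t$.** Write $\theta=tg$ and $H=(\mathbf Y^T\mathbf Y)^{-1}$. Given $\mathbf Y$, the least-squares estimate $\hat\theta$ and the residual sum of squares $w$ are sufficient. Here $w=\omega x$, where $x$ is chi-squared with $k=\nu-q+1\ge4$ degrees of freedom and is independent of $(\omega,g,\mathbf Y,\hat\theta)$.

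Given $\omega$ and $\mathbf Y$, the vector $\hat\theta/t$ has law $N(0,I+\omega H/t^2)$. Its density tends to the standard normal density, uniformly for $\omega\in[1,T]$, and $\hat\theta/t\to g$. The posterior of $\omega$ therefore converges to its law given $w$ alone.

Given also $\omega$, the posterior of $\theta$ has covariance $(H^{-1}/\omega+I/t^2)^{-1}\to\omega H$ and mean $(I+\omega H/t^2)^{-1}\hat\theta=\hat\theta+O(1/t)$. Both statements hold uniformly in $\omega$. Thus, almost surely,

$$
\bar\omega\to(1+\operatorname{tr}H)\,\mathbb E[\omega\mid w].
$$

Also $\bar\omega\ge1$. Since $\mathbb E[|\bar\theta-\theta|^2\mid\mathbf Y]\le T\operatorname{tr}H$, we have $\bar\theta/t\to g$ in conditional $L^2$. It follows that

$$
t^{-2}\,\mathbb E[\bar\theta_0^2/\bar\omega\mid\mathbf Y]\to\frac{\mathbb E\big[1/\mathbb E(\omega\mid w)\big]}{1+\operatorname{tr}H}.
$$

Now $\mathbb E\operatorname{tr}H=(q-1)/(\nu-q)$. By Fatou's lemma, the lower limit of (F.2) is at least

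$$
\frac{\nu-1}{\nu-q}\cdot\frac{\mathbb E\omega^{-1}}{\mathbb E[1/\mathbb E(\omega\mid w)]}. \tag{F.3}
$$

**The limit in $T$.** We have $(T-1)\mathbb E\omega^{-1}=\log T$. Let $I_y$ be the indicator of $y/T\le x\le y$. Bayes' formula gives

$$
(T-1)\,\mathbb E\frac1{\mathbb E(\omega\mid w)}=\int_0^\infty\frac{(\mathbb E[x^{-1}I_y])^2}{\mathbb E[x^{-2}I_y]}\,\frac{dy}y .
$$

By Cauchy–Schwarz, the fraction in the integrand is at most $\mathbb EI_y\le1$. The range $y\notin[1,T]$ therefore contributes at most $\mathbb E|\log x|$. For $y=T^u$ with $0<u<1$, the fraction tends to

$$
\frac{(\mathbb Ex^{-1})^2}{\mathbb Ex^{-2}}=\frac{k-4}{k-2},
$$

which is zero when $k=4$. By bounded convergence in $u$, (F.3) tends to

$$
\frac{\nu-1}{\nu-q}\cdot\frac{k-2}{k-4}=\kappa(K,q).
$$

Hence some finite choice of $T,t,J,m$ makes (F.1) exceed $\Lambda_0$. ∎

## Appendix G. Proof of Proposition 4

**Part a.** With equal ratios,

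$$
n\,v=(1-a)\sigma_0^2+a\operatorname{Var}\Big(Y_0+\sum_i\alpha_iY_i\Big).
$$

The minimum of the second term is $(a-R^2)\sigma_0^2$. The plug-in weight is minus the least-squares regression coefficient, so the expectation of that term is its minimum times the classical factor $1+M/(K-M-2)$ [5].

**Part b.** Take $r_1=\dots=r_{M-1}=r$ and $r_M=r^2$, with $r$ an integer. Then

$$
n\,v=\Big(1-\frac1r\Big)\operatorname{Var}\Big(Y_0+\sum_i\alpha_iY_i\Big)+\Big(\frac1r-\frac1{r^2}\Big)\operatorname{Var}(Y_0+\alpha_MY_M)+\frac{\operatorname{Var}Y_0}{r^2}.
$$

Let $U_1,\dots,U_{M-1},\eta,\eta'$ be independent standard normal variables. Put $c=(\nu-M+1)/(\nu-2)$ and $\varepsilon^2=1/(cr)$, and set

$$
Y_0=U_1+\varepsilon^2\eta',\qquad Y_i=U_i\quad(1\le i<M),\qquad Y_M=U_1+\varepsilon\eta .
$$

Write $\alpha_M=-x$, $\alpha_1=x-1+\varepsilon y_1$, and $\alpha_i=\varepsilon y_i$ for $1<i<M$. As $r\to\infty$, for both true and sample variances,

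$$
n\,v/\varepsilon^2\to\operatorname{Var}(y^TU-x\eta)+c(1-x)^2\operatorname{Var}U_1 .
$$

The limits are strictly convex quadratics, so the minimizers converge. The true limit is $|y|^2+x^2+c(1-x)^2$, whose minimum is at most $c$. The sample limit is minimized at

$$
\hat x=\Big(1+\frac{w}{cw_1}\Big)^{-1},\qquad \hat y=\hat x\hat\theta .
$$

Here $\hat\theta$ and $w\sim\chi^2_{\nu-M+1}$ are the coefficient vector and residual sum of squares from regressing $\eta$ on $U$, and $w_1\sim\chi^2_\nu$ is the sum of squares of $U_1$. The variable $w$ is independent of $\hat\theta$ and of the sample of $U$. Thus $\mathbb E[w/(cw_1)]=1$, and Jensen's inequality gives $\mathbb E\hat x^2\ge1/4$.

Given the sample of $U$, the vector $(\hat\theta_2,\dots,\hat\theta_{M-1})$ is centered Gaussian. Its covariance is the inverse of the Schur complement of $w_1$ in the scatter matrix of $U$. This Schur complement is Wishart, of dimension $M-2$ and with $\nu-1$ degrees of freedom, and is independent of $w_1$. The vector is therefore independent of $\hat x$ and has mean squared norm $(M-2)/(\nu-M)$. Fatou's lemma now gives

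$$
\liminf_{r\to\infty}\Lambda\ge\frac1{4c}\Big(1+\frac{M-2}{\nu-M}\Big)=\frac{(K-3)^2}{4(K-M-1)(K-M)}. \qquad∎
$$
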